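\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{array}
\allowdisplaybreaks[4]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Exact Worst-Case Convergence of Digital and Analog Transmissions for Wireless Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yao \emph{et al.} compared digital and analog uplinks for federated learning (FL) through upper bounds on the optimality gap. Both of their error floors are proportional to the condition number $\kappa$. We replace these bounds by exact worst-case values for the same two schemes, under a common budget on the mean-squared error (MSE) of the aggregated gradient. The budget may grow with the current gap, which covers device sampling, packet loss and imperfect channel knowledge. For digital transmission, we determine the worst-case gap after every number of rounds and show that the standard stochastic quantizer approaches it at every bit width. For analog transmission, we determine the worst-case floor in closed form. With a small learning rate $\eta$ and MSE $\sigma^2$, the digital floor is $\frac14\eta\sigma^2(\ln\kappa+\mathcal{O}(1))$, whereas the analog floor is asymptotically at most $\frac12\eta\sigma^2$. When the budget grows with the gap, the digital floor becomes a power of $\kappa$, whose exponent we identify. Two uplinks with equal MSE can therefore differ by an unbounded factor in worst-case learning performance.
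\end{abstract}

\section{Introduction}
In wireless federated learning (FL), edge devices train a shared model by repeatedly sending gradients to a parameter server (PS). The uplink has limited bandwidth and power, so the PS receives only a distorted aggregate. The effect of this distortion on the trained model is the natural criterion for choosing a transmission scheme.

A digital uplink quantizes the gradients and sends them over orthogonal channels. An analog uplink lets the channel add them, which is known as over-the-air computation (AirComp) \cite{zhu,sery}. Yao \emph{et al.} \cite{yao,yaoj} analyzed both for smooth strongly convex losses, with partial participation, packet loss and imperfect channel state information (CSI). Their main theorem bounds the optimality gap by a geometric term plus a floor. The floor is proportional to the condition number $\kappa$, the permitted learning rate shrinks with $\kappa$, and no lower bound is given. Information-theoretic lower bounds for over-the-air optimization are known in a different oracle model \cite{jha}.

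Sharper tools are available for stochastic gradient descent (SGD). Last-iterate bounds were obtained under bounded variance in \cite{liu}. For independent samples of smooth convex losses they were obtained in \cite{attia,garrigos}, and improved in \cite{sk} to lose only a factor $\log^3m$ after $m$ steps. Closest to our work, Grimmer and Shen \cite{gs} found the exact worst case of SGD for smooth convex losses under bounded variance, and Condat and Richt\'arik \cite{cr} treated proximal steps. Without noise, the exact strongly convex rate was conjectured in \cite{thg} and proved in \cite{kim}. These results do not settle the wireless comparison. The uplink variance grows with the gap, quantized gradients are not gradients of smooth convex losses, and AirComp weights can be negative. Moreover, the lower bound of \cite{gs} uses noise that changes with the round index, while a quantizer is memoryless and time invariant.

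In this paper, we make three contributions. First, we determine the exact last-iterate worst case under strong convexity and a variance that grows with the gap. Second, we show that the quantizer of \cite{yao} approaches this worst case. Third, we find the exact worst-case analog floor, which is smaller by an unbounded factor. The Moreau-envelope potential and the sum of Huber functions in our proof appear in \cite{gs} for convex losses and bounded variance. The coupling used for the analog scheme is the standard one of \cite{ddb}. Encoding time in the state was used for a nonsmooth lower bound in \cite{beretta}, with a freely designed noise law.

\section{Federated Learning Model}
We use the model of \cite{yao}. A PS and $K$ devices minimize
\begin{align}
F(\w)=\sum_{k=1}^K\alpha_kF_k(\w),\qquad \w\in\mathbb{R}^d,
\end{align}
where the weights $\alpha_k>0$ sum to one. Let $\w^*$ minimize $F$ and let $\w_k^*$ minimize $F_k$.

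In round $m$, the PS broadcasts $\w_m$ without error and samples $N$ devices. The indicator $\chi_k$ that device $k$ is sampled has mean $r_k>0$. A sampled device uploads $\g_m^k=\nabla F_k(\w_m)$. The PS forms an estimate $\hat\g_m$ of $\nabla F(\w_m)$ and sets
\begin{align}
\w_{m+1}=\w_m-\eta\hat\g_m .
\end{align}
We write the aggregation error and the optimality gap as
\begin{align}
\e_m=\hat\g_m-\nabla F(\w_m),\quad \Delta_m=\E F(\w_m)-F(\w^*).
\end{align}
Sampling, the channels of different devices, receiver noise and quantizer coin flips are mutually independent and are drawn afresh in each round.

\section{Uplink Transmission and Comparison Method}
\subsection{Digital Transmission Method}
The $b$-bit quantizer $\mathcal{Q}$ places $2^b$ equally spaced levels from the smallest to the largest modulus among the entries of its input. Each modulus is rounded independently, and without bias, to one of its two neighboring levels. Signs are kept, and a modulus that equals a level is reproduced exactly.

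The packet of device $k$ arrives with probability $p_k\in(0,1]$, where $p_k=1$ is the high-power limit. Let $\xi_k=1/p_k$ on arrival and $\xi_k=0$ otherwise. Then
\begin{align}\label{dig}
\hat\g_m=\sum_{k=1}^K\hat\alpha_k\mathcal{Q}(\g_m^k),\qquad \hat\alpha_k=\frac{\chi_k\alpha_k\xi_k}{r_k}.
\end{align}

\subsection{Analog Transmission Method}
The fading coefficient is $h_k=\rho\hat h_k+\sqrt{1-\rho^2}\,\tilde h_k$, where $\rho\in(0,1]$ and $\hat h_k,\tilde h_k$ are independent $\mathcal{CN}(0,1)$ variables. Device $k$ inverts its estimate $\hat h_k$ if $|\hat h_k|^2\ge\gamma_{\rm th}>0$ and is silent otherwise. With the scaling of \cite{yao},
\begin{align}\label{ana}
\hat\g_m=\sum_{k=1}^K\hat\alpha_k\g_m^k+\z_m,\qquad \z_m\sim\mathcal{N}\Big(\mathbf{0},\frac{\varphi}{d}\mathbf{I}\Big),
\end{align}
where $\hat\alpha_k$ is as in (\ref{dig}) with
\begin{align*}
\xi_k=\frac{e^{\gamma_{\rm th}}\Re\{h_k^*\hat h_k\}}{\rho|\hat h_k|^2}\,\mathbf{1}\{|\hat h_k|^2\ge\gamma_{\rm th}\}.
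\end{align*}
Conditioning on $\hat h_k$ gives $\E\xi_k=1$ and
\begin{align}\label{xi2}
\E\xi_k^2=e^{\gamma_{\rm th}}+\frac{1-\rho^2}{2\rho^2}e^{2\gamma_{\rm th}}\int_{\gamma_{\rm th}}^\infty\frac{e^{-t}}{t}\,dt .
\end{align}
The noise power $\varphi$ is a constant, inversely proportional to the transmit power budget.

\subsection{A Common Framework for the Comparison}
In both schemes $\E\hat\alpha_k=\alpha_k$. Let $\boldsymbol\Sigma$ be the covariance matrix of $(\hat\alpha_1,\dots,\hat\alpha_K)$, and let $\omega$ be the least number with
\begin{align}
\boldsymbol\Sigma\preceq\omega\,\mathrm{diag}(\alpha_1,\dots,\alpha_K).
\end{align}
A \emph{run} is a choice of $K$, $d$, the network parameters, the initial model, and losses satisfying Assumptions 1 and 2 below. Fix $\sigma,R>0$ and $\ell\ge0$. A run is \emph{admissible} if $\omega L\le\ell$, $\|\w_0-\w^*\|\le R$, and
\begin{align}\label{budget}
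\E\|\e_t\|^2\le\sigma^2+2\ell\Delta_t\qquad\text{for all }t\ge0 .
\end{align}
This MSE budget is a growth condition of the kind studied in \cite{khaled}. We compare the two schemes under the same budget through
\begin{align}
W_m^{\rm D}=\sup_{\text{digital}}\Delta_m,\qquad W_m^{\rm A}=\sup_{\text{analog}}\Delta_m,
\end{align}
where the suprema are over admissible runs and $b\ge1$ is fixed.

\section{Comparison with Convergence Analysis}
\subsection{Preliminaries}
\emph{Assumption 1}: Every $F_k$ is $\mu$-strongly convex, with $\mu>0$.

\emph{Assumption 2}: Every $F_k$ has an $L$-Lipschitz gradient, and $\kappa=L/\mu>1$.

The following lemma converts the parameters used in \cite{yao} into a budget of the form (\ref{budget}). The bounded-gradient assumption of \cite{yao} is relevant only for evaluating $\phi_k$ and $\varphi$, and we do not otherwise need it.

\begin{lemma}\label{lem1}
In both schemes $\e_t$ has mean zero given the past. Suppose that $\|\w_k^*-\w^*\|\le\delta$ for all $k$ and, in the digital case, that $\E\|\mathcal{Q}(\g_t^k)-\g_t^k\|^2\le\phi_k$ for all $t$. Then (\ref{budget}) holds with $\ell=\omega L$ and with $\sigma^2$ equal to
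\begin{align}
\sigma_{\rm D}^2=\omega L^2\delta^2+\sum_{k=1}^K\frac{\alpha_k^2\phi_k}{r_kp_k},\quad
\sigma_{\rm A}^2=\omega L^2\delta^2+\varphi,
\end{align}
respectively. Moreover, $1+\omega\le g\triangleq\sum_k\alpha_k\E\xi_k^2/r_k$.
\end{lemma}

\begin{IEEEproof}
Given the past, $\e_t$ is the sum of two centered and uncorrelated terms. The first is $\sum_k(\hat\alpha_k-\alpha_k)\g_t^k$, with second moment at most $\omega\sum_k\alpha_k\|\g_t^k\|^2$. By smoothness,
\begin{align*}
\|\g_t^k\|^2&\le2L\big(F_k(\w_t)-F_k(\w_k^*)\big)\\
&\le2L\big(F_k(\w_t)-F_k(\w^*)\big)+L^2\delta^2 .
\end{align*}
The second is $\z_t$ or $\sum_k\hat\alpha_k(\mathcal{Q}(\g_t^k)-\g_t^k)$. It contributes $\varphi$ or at most $\sum_k\phi_k\E\hat\alpha_k^2$. Finally, bounding the largest eigenvalue by the trace gives $\omega\le\sum_k\Sigma_{kk}/\alpha_k=g-1$.
\end{IEEEproof}

\subsection{Convergence Analysis and Detailed Comparison}
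Put $\nu=1-\eta\mu$ and $q=\nu^2+\eta^2\mu\ell$. Starting from $s_0=0$ and $D_0=1$, define
\begin{gather}
\tau_j=\frac{L}{1+Ls_j},\qquad\lambda_j=\eta^2\ell\tau_j,\qquad a_j=D_j\tau_j,\nonumber\\
D_{j+1}=(1+\lambda_j)D_j,\quad\frac{1+\lambda_j}{1+\mu s_{j+1}}=\frac{\nu^2}{1+\mu s_j}+\lambda_j.\label{rec}
\end{gather}
For the analog scheme, define
\begin{gather}
\vartheta=1-\frac{\eta\mu}{2}+\sqrt{\frac1\kappa-\eta\mu+\frac{\eta^2\mu^2}{4}},\nonumber\\
G_{\rm A}=\frac{\eta\sigma^2}{2(\vartheta-\eta\ell)}.\label{GA}
\end{gather}
Note that $1\le\vartheta<2$ whenever $\eta L\le1$.

\begin{theorem}\label{thm}
Let $0<\eta\le1/(L+\ell)$ and $m\ge1$.

(i) For every bit width $b\ge1$,
\begin{align}\label{exact}
W_m^{\rm D}=\Gamma_m\triangleq\frac{a_m}{2}R^2+\frac{\eta^2\sigma^2}{2}\sum_{j=0}^{m-1}a_j .
\end{align}

(ii) The analog scheme satisfies $W_m^{\rm A}\le\Gamma_m$ and
\begin{align}\label{anabound}
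\sqrt{W_m^{\rm A}}\le\sqrt{G_{\rm A}}+q^{m/2}\Big(R\sqrt{L/2}+\sqrt{\kappa G_{\rm A}}\Big).
\end{align}
If $\ell>0$ and $R^2\ge2G_{\rm A}/\mu$, then also $W_m^{\rm A}\ge G_{\rm A}$.
\end{theorem}

\begin{IEEEproof}
Appendix A proves the upper bound $\Gamma_m$ for both schemes. Appendix B proves the digital lower bound, and Appendix C proves the remaining analog claims.
\end{IEEEproof}

For $\ell=0$ we have $a_j=L/(1+\kappa(\nu^{-2j}-1))$. Letting $\sigma\to0$ in (\ref{exact}) then recovers the rate of \cite{kim} for $\eta\le1/L$, while $\mu\to0$ leads to the setting of \cite{gs}. The next result describes the behavior after many rounds.

\begin{corollary}\label{cor}
Under the conditions of Theorem~\ref{thm}, we have $q\le1-\eta\mu$ and $\mu q^m\le a_m\le Lq^m$. As $m\to\infty$, $W_m^{\rm D}$ converges to
\begin{align}\label{GD}
G_{\rm D}=\begin{cases}\dfrac{\sigma^2}{2\ell}\big((C\kappa)^{\theta}-1\big),&\ell>0,\\[2mm]
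\dfrac{\eta\sigma^2}{4}\ln(C\kappa),&\ell=0,\end{cases}
\end{align}
where $\theta=\eta\ell/(2-\eta\ell)$. The number $C$ depends on the parameters but lies between two positive absolute constants. If $\ell>0$ and $R^2\ge2G_{\rm A}/\mu$, then $W_m^{\rm A}\to G_{\rm A}$.
\end{corollary}

\begin{IEEEproof}
See Appendix D.
\end{IEEEproof}

\begin{remark}
Theorem~\ref{thm} implies Theorem 1 of \cite{yao}. In the notation used there, $g$ equals $g_{\rm D}$ in the digital case and $g_{\rm A}+1$ in the analog case. Our range of learning rates contains $\eta\le1/(Lg)$, which is $2\kappa$ times as long as $\eta\le\mu/(2L^2g)$. The weakened form
\begin{align*}
\Gamma_m\le\frac L2(1-\eta\mu)^mR^2+\frac{\kappa\eta\sigma^2}{2},
\end{align*}
combined with Lemma~\ref{lem1}, already gives both bounds of \cite{yao}, with $\varphi=\E\|\z_m\|^2$. Their analog step condition is printed with $g_{\rm A}$ in place of $g_{\rm A}+1$. We use the latter, which is what their proof yields. The printed condition permits $\eta>2/L$ for small $g_{\rm A}$, and the iteration then diverges on $\frac L2\|\w\|^2$.
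\end{remark}

Table~\ref{tab1} summarizes the results, which we now examine from three perspectives.

\begin{table*}[!t]
\renewcommand\arraystretch{1.5}
\centering
\caption{Comparison of Convergence Guarantees}\label{tab1}
\begin{tabular}{|c|c|c|c|c|}
\hline
Result&Learning rate&Contraction factor&Floor&Matching lower bound\\
\hline
Both schemes \cite{yao,yaoj}&$\eta\le\mu/(2L^2g)$&$\ge1-\eta\mu$&$\ge\kappa\eta\sigma^2/2$&None\\
\hline
Digital, Theorem \ref{thm}&$\eta\le1/(L+\ell)$&$q$&$\sigma^2((C\kappa)^\theta-1)/(2\ell)$&For every $m$\\
\hline
Analog, Theorem \ref{thm}&$\eta\le1/(L+\ell)$&$q$&$\eta\sigma^2/(2(\vartheta-\eta\ell))$&For the floor\\
\hline
\end{tabular}
\end{table*}

\subsubsection{Impact of Condition Number}
If $\eta\ell\le1/2$, then $G_{\rm A}\le\eta\sigma^2$ for every $\kappa$. In contrast,
\begin{align}
\frac{G_{\rm D}}{G_{\rm A}}=(\vartheta-\eta\ell)\,\frac{(C\kappa)^\theta-1}{\eta\ell}.
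\end{align}
For large $\kappa$, this ratio is $\frac12\ln\kappa+\mathcal{O}(1)$ in the limit $\ell\to0$. It is of order $\kappa^{1/3}$ when $\eta\ell=1/2$.

\begin{remark}
The separation arises because the law of the quantization error depends sharply on the input. A very small change of the gradient can move the error into new coordinates. The proof of (\ref{anabound}) uses only that the weights and the centered additive error are drawn independently of the model. It therefore also covers an unbounded fixed-step quantizer with subtractive dither, whose error is independent of its input \cite{gray}.
\end{remark}

\subsubsection{Impact of Device Number}
Let $K\ge2$ and $\alpha_k=1/K$, sample a uniform $N$-subset, and suppose $\E\xi_k^2=\Xi$ for all $k$. The diagonal entries of $\boldsymbol\Sigma$ are $\frac{\Xi}{NK}-\frac1{K^2}$, and the other entries are $\frac{N-1}{NK(K-1)}-\frac1{K^2}\le0$. The largest eigenvalue is thus attained on vectors with zero sum, and
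\begin{align}\label{omega}
\omega=\frac1N\Big(\Xi-\frac{N-1}{K-1}\Big),\qquad g=\frac{K\Xi}{N}.
\end{align}
For equal $\phi_k$, the digital floor of \cite{yao} is at least $K\kappa\eta\sigma_{\rm D}^2/2$. In its range of validity $\eta\ell\le1/(2\kappa)$, so $G_{\rm D}=\mathcal{O}(\eta\sigma_{\rm D}^2\ln(e\kappa))$. The improvement is a factor of order at least $K\kappa/\ln(e\kappa)$. In the analog case, $(K-1)\omega\le g-1$. The noise term therefore improves by order $\kappa$, and the heterogeneity term by order $K\kappa$.

\subsubsection{Impact of Transmit Power and Imperfect CSI}
Fix any analog network of this uniform type with $\omega\le1$ and $d\ge2$, and take $\ell=\omega L$. Then $\eta\ell\le1/2$. The largest limiting gap over all losses with heterogeneity at most $\delta$ satisfies
\begin{align}\label{fixed}
\tfrac14\eta\sigma_{\rm A}^2\le\sup\lim_{m\to\infty}\Delta_m\le\eta\sigma_{\rm A}^2,
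\end{align}
where the lower bound is proved in Appendix C. More power reduces only the term $\varphi$ of $\sigma_{\rm A}^2$. By (\ref{xi2}) and (\ref{omega}), imperfect CSI adds a term proportional to $(1-\rho^2)L^2\delta^2/(N\rho^2)$. Hence the $1/\rho^2$ dependence found in \cite{yao} is a property of the scheme itself.

\begin{remark}
Exactness in Theorem~\ref{thm} refers to the class of admissible runs, with $K$ and $d$ unrestricted. The extremal digital runs depend on $m$, have $r_k=p_k=1$, and spend the whole budget on quantization. For $\ell=0$, their constant $\sigma_{\rm D}^2$ from Lemma~\ref{lem1} also approaches $\sigma^2$. We do not claim that (\ref{exact}) is attained on every fixed network, or when $\phi_k$ is replaced by the dimension-dependent estimate of \cite{yao}.
\end{remark}

\section{Numerical Results}
We illustrate the constants by evaluating the formulas; no simulation is involved. Let $\ell\to0$ and then $\eta\to0$. The sum $\eta\sum_ja_j$ tends to $\int_0^\infty L\,(1+\kappa(e^{2\mu t}-1))^{-1}dt$, so
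\begin{align*}
\frac{G_{\rm D}}{\eta\sigma^2}\to\frac{\kappa\ln\kappa}{4(\kappa-1)},\qquad
\frac{G_{\rm A}}{\eta\sigma^2}\to\frac{\sqrt\kappa}{2(1+\sqrt\kappa)} .
\end{align*}
Table~\ref{tab2} lists these values. Both tend to $1/4$ as $\kappa\to1$, and they separate as the losses become ill conditioned.

\begin{table}[!t]
\renewcommand\arraystretch{1.2}
\centering
\caption{Floors in Units of $\eta\sigma^2$ for Small Learning Rates}\label{tab2}
\begin{tabular}{|c|c|c|c|}
\hline
$\kappa$&$10$&$10^2$&$10^4$\\
\hline
Bound of \cite{yao}, at least&$5$&$50$&$5000$\\
\hline
Digital, exact&$0.640$&$1.163$&$2.303$\\
\hline
Analog, exact&$0.380$&$0.455$&$0.495$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}
Under a common MSE budget, we determined the worst-case optimality gap of digital FL at every horizon and the worst-case floor of analog FL. For $\eta\ell\le1/2$, the analog floor is bounded independently of the condition number, while the digital floor grows logarithmically or polynomially with it. The analysis does not determine the exact values in a fixed dimension or for learning rates above $1/(L+\ell)$.

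\appendices
\section{The Common Upper Bound}
Throughout the appendices, $\w^*=\mathbf{0}$, $F(\mathbf{0})=0$, $\beta_j=1/(1+\mu s_j)$ and $c=1-1/\kappa$. The condition on $\eta$ gives $\eta L\le1$ and $\eta\ell\le\nu$. Since $q=\nu^2+(1-\nu)\eta\ell$, it also gives $\eta\ell\le q\le\nu$. If $s_j\ge0$, then
\begin{align}\label{basic}
\lambda_j(\eta+s_j)\le\eta^2\ell,\qquad\beta_{j+1}\le\nu\beta_j .
\end{align}
The first inequality follows from $\eta L\le1$. By (\ref{rec}), the second is equivalent to $\lambda_j(\eta+s_j)\le\eta\nu$, so it follows from the first. By induction, (\ref{basic}) holds for all $j$, and $1+\mu s_j\ge\nu^{-j}\ge1+j\eta\mu$.

For a point $\y$, define the quadratic minorant
\begin{align*}
P_{\y}(\x)=F(\y)+\ip{\nabla F(\y)}{\x-\y}+\tfrac\mu2\|\x-\y\|^2 .
\end{align*}
The function $F-P_{\y}$ is convex and $(L-\mu)$-smooth, with minimum $0$ at $\y$. Let $V$ and $\bu$ be its value and gradient at $\x$, and put $U=\|\bu\|^2/(2(L-\mu))$. The standard inequalities for smooth convex functions \cite[Thm.~2.1.5]{nesterov} state that
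\begin{align}\label{interp}
U\le V,\qquad U+V\le\ip{\bu}{\x-\y}.
\end{align}

Let $M_s(\x)=\min_{\y}\{F(\y)+\|\x-\y\|^2/(2s)\}$ be the Moreau envelope, with $M_0=F$. Its conjugate is $(s+1/L)$-strongly convex, so $M_{s_j}$ is $\tau_j$-smooth. Its minimum is $M_s(\mathbf{0})=0$.

\begin{lemma}\label{lem2}
For all $j$ and $\x$, with $\x^+=\x-\eta\nabla F(\x)$,
\begin{align*}
M_{s_j}(\x^+)+\lambda_jF(\x)\le(1+\lambda_j)M_{s_{j+1}}(\x).
\end{align*}
\end{lemma}

\begin{IEEEproof}
Drop the index $j$, and let $Z$ be the left side minus the right side. Let $\y$ be the proximal point, so that $\x^+=\y+s\nabla F(\y)$. Write $P=P_{\y}$ and $P^*=\min P$. For any $s'\ge0$, the envelope of $P$ with parameter $s'$ is
\begin{align}\label{envP}
P^*+\frac{\|\nabla P(\cdot)\|^2}{2\mu(1+\mu s')}.
\end{align}
It is at most $M_{s'}$ everywhere. For $s'=s$ it equals $M_s$ at $\x^+$, because $\y$ is also the proximal point for $P$.

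Put $\p=\nabla P(\x)$. Then $\nabla F(\x)=\p+\bu$, $\nabla P(\x^+)=\nu\p-\eta\mu\bu$, and $F(\x)=P^*+\|\p\|^2/(2\mu)+V$. By (\ref{rec}), the terms in $P^*$ and $\|\p\|^2$ cancel, leaving
\begin{align*}
Z\le-\beta\eta\nu\ip{\p}{\bu}+\tfrac12\beta\eta^2\mu\|\bu\|^2+\lambda V .
\end{align*}
From $\nabla F(\y)=\p-\mu(\x-\y)$ we get $\x-\y=\beta((\eta+s)\p+\eta\bu)$. Thus (\ref{interp}) gives
\begin{align*}
\beta(\eta+s)\ip{\p}{\bu}\ge U+V-\beta\eta\|\bu\|^2 .
\end{align*}
Using (\ref{basic}) and $\beta(\nu+\mu(\eta+s)/2)\le1$, we obtain
\begin{align*}
\frac{\eta+s}{\eta}Z&\le-\nu(U+V)+\eta\|\bu\|^2+\eta\ell V\\
&\le-(2-2\eta L-\eta\ell)U\le0 .
\end{align*}
The second line uses $V\ge U$ and $\nu\ge\eta\ell$.
\end{IEEEproof}

Let $0\le t<m$ and $j=m-1-t$. Smoothness of $M_{s_j}$, unbiasedness, (\ref{budget}) and Lemma~\ref{lem2} give
\begin{align*}
&D_j\E M_{s_j}(\w_{t+1})\\
&\quad\le D_j\E\big[M_{s_j}(\w_t^+)+\lambda_jF(\w_t)\big]+\tfrac12\eta^2\sigma^2a_j\\
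&\quad\le D_{j+1}\E M_{s_{j+1}}(\w_t)+\tfrac12\eta^2\sigma^2a_j .
\end{align*}
Summing over $t$ and using $D_mM_{s_m}(\w_0)\le a_mR^2/2$ proves $\Delta_m\le\Gamma_m$ for both schemes.

\section{The Digital Lower Bound}
We first take $R=1$ and rescale at the end. For $\varsigma>0$, let $h_\varsigma$ be the even function with $h_\varsigma(0)=0$ and
\begin{align}\label{huber}
h_\varsigma'(x)=\mu x+(L-\mu)\min\{x,\varsigma\},\qquad x\ge0.
\end{align}
It is $\mu$-strongly convex and $L$-smooth. Such functions are the noiseless extremizers of \cite{thg}.

\emph{Step 1: A scalar identity.}
For $0\le j\le m$, put $\varsigma_j=1/(1+Ls_j)$ and $H_j=h_{\varsigma_j}$. Since $1=\varsigma_j+s_jH_j'(\varsigma_j)$, the proximal point of $1$ with parameter $s_j$ is $\varsigma_j$, and the envelope at $1$ equals $\tau_j/2$.

On $[\varsigma_j,\infty)$, $H_j$ coincides with its quadratic minorant $P$ at $\varsigma_j$. We have $P'(1)=(1+\mu s_j)P'(\varsigma_j)$, and a gradient step on $P$ multiplies $P'$ by $\nu$. As $\nu^j(1+\mu s_j)\ge1$, gradient descent on $H_j$ from $1$ stays in $[\varsigma_j,\infty)$ for $j$ steps. Its value after $j-i$ steps is therefore
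\begin{align*}
f_{j,i}=P^*+\nu^{2(j-i)}P'(1)^2/(2\mu),\qquad0\le i\le j .
\end{align*}
Unrolling (\ref{rec}) gives
\begin{align*}
D_j&=1+\eta^2\ell\sum_{i=1}^ja_{i-1},\\
D_j\beta_j&=\nu^{2j}+\eta^2\ell\sum_{i=1}^ja_{i-1}\nu^{2(j-i)} .
\end{align*}
Together with (\ref{envP}), this yields
\begin{align}\label{ident}
f_{j,0}+\eta^2\ell\sum_{i=1}^ja_{i-1}f_{j,i}=\frac{D_j\tau_j}{2}=\frac{a_j}{2}.
\end{align}
Set $\pi_m=1$ and define, for decreasing $i$,
\begin{align}\label{pi}
\Phi_i=\sum_{j=i}^m\pi_jf_{j,i},\qquad\pi_{i-1}=\eta^2(\sigma^2+2\ell\Phi_i).
\end{align}
Multiply (\ref{ident}) by $\pi_j$ and sum over $j$. The term $\eta^2\ell\sum_{i=1}^ma_{i-1}\Phi_i$ appears on both sides. Canceling it gives $\Phi_0=\Gamma_m$.

We now make the quantizer move about $\pi_j$ coordinates with loss $H_j$ from $0$ to $1$ when $j$ rounds remain.

\emph{Step 2: The losses.}
Let $K$ be large and even, $\alpha_k=1/K$, and $r_k=p_k=1$, so that $\omega=0$. Write $\w=(y,\x)$. The scalar $y$ serves as a clock, and $\x$ consists of blocks $I_0,\dots,I_m$ of $n\ge K$ coordinates each. Put
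\begin{gather*}
H(\x)=\sum_{j=0}^m\sum_{i\in I_j}H_j(x_i),\\
\bar L=\frac{L+\mu}{2},\qquad y_t=\frac{(1-\eta\bar L)^t}{K}\quad(t\ge-1).
\end{gather*}
Since $\eta\mu<1$, we can fix $A$, independent of $K$ and $n$, with
\begin{align*}
\mu X+2L\le A,\qquad X\triangleq2^{b+1}+\eta(A+L).
\end{align*}
Let $A_1=-A_2=K(2^b-1)/\eta$ and $A_k=(-1)^kA$ for $k\ge3$. Then
\begin{align}\label{anchors}
\sum_kA_k=0,\qquad\frac\eta K\sum_k(|A_k|+L)\le X .
\end{align}
For $0\le t<m$, choose a smooth $\psi_t$ with compact support in $(y_{t+1},y_{t-1})$ that equals $K\pi_{m-1-t}/\eta$ near $y_t$. Define
\begin{align*}
F_1&=\tfrac{\bar L}{2}(y^2+\|\x\|^2)+A_1y-\Psi(y,\x),\\
F_k&=\tfrac{\bar L}{2}y^2+A_ky+H(\x),\qquad k\ge2,\\
\Psi&=n^{-3/2}\sum_{t=0}^{m-1}\psi_t(y)\sum_{i\in I_{m-1-t}}\sin(\sqrt n\,x_i).
\end{align*}
For fixed $K$, the $yy$ entry, the $y\x$ row and the diagonal $\x\x$ block of $\nabla^2\Psi$ all have norm $\mathcal{O}(n^{-1/2})$, uniformly in $\w$. Choose $n$ so large that $\|\nabla^2\Psi\|\le(L-\mu)/2$. Assumptions 1 and 2 then hold, and $F$ has minimum $0$ at the origin. Start from $y=y_0$, with one coordinate of $I_m$ equal to $1$ and all other coordinates of $\x$ equal to $0$.

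\emph{Step 3: The quantized trajectory.}
Call $I_{m-1-t}$ the active block of round $t<m$. No block is active for $t\ge m$. For large $K$, we claim that the following hold at the start of every round $t$:
\begin{itemize}
\item the clock equals $y_t$, and $\|\x_t\|_\infty\le X$;
\item each initially zero coordinate whose block has not been active is still zero.
\end{itemize}

Suppose this holds in round $t$. Every device has a zero gradient entry in $I_m$, so its lowest quantization level is $0$. The clock entry of device $k$ is $A_k+\bar Ly_t$, of modulus at least $|A_k|-L$. For $k\ge2$ the other entries have modulus at most $\mu X+L\le A-L$. For $k=1$ they are bounded independently of $K$. So the clock entry has the largest modulus at every device and is sent exactly. By (\ref{anchors}), the clock moves to $y_{t+1}$.

Outside the active block, each quantized entry is zero or has the sign of its coordinate, and its modulus is at most $|A_k|+L$. Zero coordinates therefore stay zero. By (\ref{anchors}), the others stay in $[-X,X]$.

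On the active block $I_j$, devices $k\ge2$ send zeros. The entries of device $1$ equal $-K\pi_j/(\eta n)$, and its level spacing is $Ku_t/\eta$ with a deterministic $u_t\in[1,1+K^{-2}]$. Each coordinate of $I_j$ thus moves to $u_t\le X$ with probability $\pi_j/(nu_t)$ and otherwise stays at $0$. This proves the claim.

\emph{Step 4: The gap and the MSE.}
Let $J_t$ be the set of active coordinates that move in round $t$, so that $\E|J_t|=\pi_{m-1-t}/u_t$. At most $1+\sum_t|J_t|$ coordinates of $\x$ are ever nonzero. Hence $\E\|\x_t\|_1$ and $\E\|\x_t\|^2$ are bounded uniformly in $t$, $K$ and $n$.

When $0$ is a level, the rounding variance of an entry is at most its modulus times the level spacing. The part $\e_t'$ of $\e_t$ outside the active block therefore satisfies
\begin{align*}
\E\|\e_t'\|^2\le\frac{L\,\E\|\x_t\|_1}{K^2}\sum_k(|A_k|+L)=\mathcal{O}(1/K),
\end{align*}
uniformly in $t$. The active block $I_j$ contributes $\eta^{-2}\pi_j(u_t-\pi_j/n)$. By (\ref{pi}), as $K\to\infty$,
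\begin{align}\label{mse}
\E\|\e_t\|^2\to\sigma^2+2\ell\Phi_{m-t}\quad(t<m),
\end{align}
and $\sup_{t\ge m}\E\|\e_t\|^2\to0$. For $\ell=0$, the same estimates applied to each device give $K^{-2}\sum_k\phi_k\to\sigma^2$ for the least valid $\phi_k$.

Define $\bar\x_0=\x_0$ and $\bar\x_{t+1}=\bar\x_t-\eta\nabla H(\bar\x_t)+\mathbf{1}_{J_t}$. By Step 1, $\E H(\bar\x_t)\to\Phi_{m-t}$ for $t\le m$. The true iterates obey the same recursion with the extra term
\begin{align*}
(u_t-1)\mathbf{1}_{J_t}-\frac\eta K\big(\bar L\x_t-\nabla H(\x_t)\big)-\eta\e_t',
\end{align*}
which tends to zero in mean square. A gradient step on $H$ is nonexpansive, so $\E\|\x_t-\bar\x_t\|^2\to0$. Also $\sqrt H$ is $\sqrt{L/2}$-Lipschitz, because $\|\nabla H\|^2\le2LH$. Since $\Psi(\w_t)=0$, we have $\Delta_t=\E H(\x_t)+\mathcal{O}(1/K)$. It follows that $\Delta_t\to\Phi_{m-t}$ for $t\le m$.

\emph{Step 5: Rescaling.}
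For general $\sigma$ and $R$, apply the construction with $\sigma/R$ in place of $\sigma$. Let $\varrho=(1-\varepsilon)R$ with $0<\varepsilon<1$. Replace $F_k(\w)$ by $\varrho^2F_k(\w/\varrho)$ and $\w_0$ by $\varrho\w_0$. The quantizer is positively homogeneous, so iterates and errors are multiplied by $\varrho$. Then $\|\w_0\|\to\varrho<R$. By (\ref{mse}),
\begin{align*}
\E\|\e_t\|^2-2\ell\Delta_t\to(1-\varepsilon)^2\sigma^2\qquad(t<m),
\end{align*}
and the later errors vanish uniformly. The run is thus admissible for large $K$, and $\Delta_m\to(1-\varepsilon)^2\Gamma_m$. Letting $\varepsilon\to0$ proves (\ref{exact}).

\section{The Analog Bounds}
\emph{Step 1: Convergence to a stationary law.}
Let $\mathcal{T}$ be the random update map of (\ref{ana}). Apply it to $\x$ and $\y$ with the same weights and noise. By smoothness, $\|\nabla F_k(\x)-\nabla F_k(\y)\|^2$ is at most $2L$ times the Bregman divergence of $F_k$. The $\alpha$-weighted sum of these divergences is $V+\frac\mu2\|\x-\y\|^2$. Using $\omega L\le\ell$ and (\ref{interp}),
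\begin{align*}
&\E\|\mathcal{T}\x-\mathcal{T}\y\|^2\\
&\quad\le\|\nu(\x-\y)-\eta\bu\|^2+\eta^2\ell\big(2V+\mu\|\x-\y\|^2\big)\\
&\quad\le q\|\x-\y\|^2-2\eta\big[(\nu-\eta\ell)V+(1-\eta L)U\big]\\
&\quad\le q\|\x-\y\|^2 .
\end{align*}
The transition kernel is thus a $\sqrt q$-contraction in the quadratic Wasserstein distance. It has a unique stationary law with finite second moment. Let $\w_\infty$ have this law, and put $\Delta_\infty=\E F(\w_\infty)$. Since $\sqrt F$ is $\sqrt{L/2}$-Lipschitz and $\E\|\w_\infty\|^2\le2\Delta_\infty/\mu$,
\begin{align}\label{mix}
\big|\sqrt{\Delta_m}-\sqrt{\Delta_\infty}\big|\le q^{m/2}\Big(R\sqrt{L/2}+\sqrt{\kappa\Delta_\infty}\Big).
\end{align}

\emph{Step 2: The stationary gap.}
The conditional MSE is a continuous function of the model with at most quadratic growth. Hence (\ref{budget}) passes to the stationary law. Put $S(\x)=2\ip{\nabla F(\x)}{\x}-\eta\|\nabla F(\x)\|^2$. Stationarity of the second moment gives
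\begin{align}\label{stat}
\E S(\w_\infty)=\eta\E\|\e_\infty\|^2\le\eta(\sigma^2+2\ell\Delta_\infty).
\end{align}
Apply (\ref{interp}) with $\y=\mathbf{0}$, so that $\nabla F(\x)=\mu\x+\bu$ and $F(\x)\le\frac\mu2\|\x\|^2+\ip{\bu}{\x}-U$. Then
\begin{align}
&S(\x)-2\vartheta F(\x)\nonumber\\
&\quad\ge\mu(2-\eta\mu-\vartheta)\|\x\|^2-2(\vartheta-\nu)\ip{\bu}{\x}\nonumber\\
&\qquad+\Big(\frac{\vartheta}{L-\mu}-\eta\Big)\|\bu\|^2\nonumber\\
&\quad=\frac{\mu c}{\vartheta}\Big\|\x-\frac{1+\kappa(\vartheta-1)}{L-\mu}\bu\Big\|^2 .\label{square}
\end{align}
The equality follows by comparing coefficients and using $\vartheta(2-\eta\mu-\vartheta)=c$. Combining (\ref{stat}) and (\ref{square}) gives $\Delta_\infty\le G_{\rm A}$. Now (\ref{mix}) proves (\ref{anabound}).

\emph{Step 3: Sharpness.}
Take identical losses $F_k(\w)=h_\varsigma(\|\w\|)$ with $\varsigma=\varrho/(1+\kappa(\vartheta-1))\le\varrho$. On the sphere $\|\w\|=\varrho$, the inequality in (\ref{square}) is an equality and the square vanishes. Hence $S=2\vartheta F$ there. Choose $\varrho$ so that $F=(1-\varepsilon)G_{\rm A}$ on this sphere. Then $\varrho^2\le2G_{\rm A}/\mu\le R^2$. Choose the noise power
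\begin{align*}
\varphi=2\vartheta(1-\varepsilon)G_{\rm A}/\eta=(1-\varepsilon)(\sigma^2+2\ell G_{\rm A}).
\end{align*}
On the sphere, this choice gives
\begin{align}\label{sphere}
\|\w-\eta\nabla F(\w)\|^2+\eta^2\varphi=\varrho^2 .
\end{align}

Start on the sphere, set $\alpha_k=1/K$ and $r_k=1$, fix $\rho$ and $\gamma_{\rm th}$, and let $K=d\to\infty$. Then $\omega=(\E\xi_k^2-1)/K\to0$, so the error from the random weights vanishes in mean square. Also $\|\z_t\|^2\to\varphi$ in mean, and $\ip{\z_t}{\w_t-\eta\nabla F(\w_t)}$ has second moment $\mathcal{O}(1/d)$. The norm $\|\w-\eta\nabla F(\w)\|$ is a Lipschitz function of $\|\w\|$. Induction with (\ref{sphere}) therefore gives $\|\w_t\|\to\varrho$ in mean square for each $t$. Thus $\Delta_t\to(1-\varepsilon)G_{\rm A}$.

By Lemma~\ref{lem1}, $\E\|\e_t\|^2\le\varphi+2\omega L\Delta_t$. Step 2, with $\varphi$ in place of $\sigma^2$, bounds $\Delta_\infty$ independently of large $K$. By (\ref{mix}), the convergence of $\Delta_t$ is then uniform in $t$. Consequently,
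\begin{align*}
\sup_t\big(\E\|\e_t\|^2-2\ell\Delta_t\big)\le(1-\varepsilon)\sigma^2+o(1).
\end{align*}
As $\ell>0$, the run is admissible for large $K$. Letting $\varepsilon\to0$ gives $W_m^{\rm A}\ge G_{\rm A}$.

\emph{Step 4: The lower bound in (\ref{fixed}).}
Let $F_k=\frac L2\|\w-\w_k^*\|^2-\frac L2\delta^2$, where the $\w_k^*$ are equally spaced on a circle of radius $\delta$ about the origin. They sum to zero, and $\boldsymbol\Sigma$ acts as $\omega/K$ on vectors with zero sum. The all-ones vector is also an eigenvector of $\boldsymbol\Sigma$, so the conditional MSE is at least $\omega L^2\delta^2+\varphi=\sigma_{\rm A}^2$ at every model. Since $S\le4F$, the equality in (\ref{stat}) gives $\Delta_\infty\ge\eta\sigma_{\rm A}^2/4$.

\section{Proof of Corollary \ref{cor}}
Put $v_j=1-c\beta_j$. Then $\tau_j=\mu\beta_j/v_j$, and $v_j$ increases from $1/\kappa$ to $1$. By (\ref{rec}),
\begin{align*}
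\frac{a_{j+1}}{a_j}=\frac{\nu^2v_j+\eta^2\mu\ell}{v_{j+1}}=\frac{qv_j+\eta^2\mu\ell c\beta_j}{v_{j+1}} .
\end{align*}
By (\ref{basic}), $v_{j+1}\ge v_j+\eta\mu c\beta_j$. Since $\eta\ell\le q$, the ratio is at most $q$, and $a_m\le Lq^m$. Also $a_j\ge\mu D_j\beta_j$, so
\begin{align*}
D_{j+1}\beta_{j+1}=\nu^2D_j\beta_j+\eta^2\ell a_j\ge qD_j\beta_j .
\end{align*}
This gives $a_m\ge\mu q^m$.

Let $t_j=\eta\tau_j$ and $T=\sum_{j\ge0}t_j$. From $\tau_j\le a_j\le L\nu^j$ we get $T\le\kappa$. From $s_j\ge j\eta$ we get $t_j\le\eta L/(1+j\eta L)$, and hence $\sum_jt_j^2\le2\eta L$. The recursion also gives
\begin{align*}
\frac{v_{j+1}}{v_j}=\frac{1+(2-\eta\mu)ct_j+\eta\ell t_j\big(\frac1\kappa+\frac{ct_j}{\eta L}\big)}{1+\eta\ell t_j}.
\end{align*}
Using $\eta\mu\le1/\kappa$ and $|\ln(1+x)-x|\le x^2/2$ for $x\ge0$, we obtain
\begin{align*}
\ln\frac{v_{j+1}}{v_j}=(2-\eta\ell)t_j+\mathcal{O}\Big(\frac{t_j}{\kappa}+\frac{t_j^2}{\eta L}\Big),
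\end{align*}
with an absolute implied constant. Summation yields $(2-\eta\ell)T=\ln\kappa+\mathcal{O}(1)$.

The limit of (\ref{exact}) is $G_{\rm D}=\frac12\eta^2\sigma^2\sum_ja_j$. For $\ell=0$ it equals $\eta\sigma^2T/2$. For $\ell>0$ it equals $\sigma^2(D_\infty-1)/(2\ell)$, where
\begin{align*}
\ln D_\infty=\sum_j\ln(1+\eta\ell t_j)=\theta\big(\ln\kappa+\mathcal{O}(1)\big).
\end{align*}
This proves (\ref{GD}). The analog limit follows from Theorem~\ref{thm}(ii).

\end{document}
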